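# Minimax-Optimal Lipschitz Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study value transfer in Lifelong Reinforcement Learning (RL), where earlier tasks supply an upper bound on the optimal Q-function of the current task. We first sharpen the Lipschitz continuity result of Lecarpentier et al. (2021), which produces such bounds. We then give a polynomial-time algorithm that, with high probability, is $\epsilon$-optimal on all but $\tilde O\big(N/(\epsilon^2(1-\gamma)^3)\big)$ time steps. Here $N$ is the number of state-action pairs that the transferred bound does not rule out. The guarantee holds for every $\epsilon\in(0,\frac1{1-\gamma}]$, has no additive burn-in term, and is minimax-optimal up to logarithmic factors. To our knowledge it is new even without transfer, where the optimal rate was known only for very small $\epsilon$. The proof rests on a concentration inequality for plans computed from randomly reselected batches of data.

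## 1 Introduction

In Lifelong RL, an agent solves one task after another and tries to reuse what it has learned. Lecarpentier et al. (2021) showed that the optimal Q-function is Lipschitz continuous in the task, so that a solved task yields an upper bound on the optimal Q-function of a similar one. Their algorithm, Lipschitz RMax (LRMax), uses this bound to avoid exploring some state-action pairs.

Each remaining pair is explored at the price paid by RMax. That price is proportional to the number of states and cubic in $1/\epsilon$. Other algorithms reduce it, but they lose either a factor of the number of states or powers of the horizon, unless $\epsilon$ is very small. We determine the correct price: up to logarithmic factors, each remaining pair costs $1/(\epsilon^2(1-\gamma)^3)$ mistakes.

The paper makes three contributions. First, we extend the continuity result of Lecarpentier et al. to a family of variance-adjusted bounds (Section 3). Second, we give an algorithm that accepts such bounds, including bounds refined online, and attains the rate above. This is our main result (Proposition 5, Section 4.3). Third, we prove a matching lower bound (Section 4.4).

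## 2 Background and Related Work

A task is a Markov Decision Process (MDP) $M=\langle R,T\rangle$. All tasks share a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $x=(s,a)$. Playing $x$ returns an independent sample $(r,s')$, where $r\in[0,1]$ has mean $R_x$ and $s'$ has law $T_x$. We write $T_xV=\sum_{s'}T_x(s')V(s')$. The optimal value functions $Q^*_M$ and $V^*_M$ take values in $[0,H]$.

Within a task, the agent follows a single trajectory without resets. At time $t$ it holds a stationary policy $\pi_t$ and plays $x_t=(s_t,\pi_t(s_t))$. Let $\mathcal F_t$ be its history, including its random choices so far. The literature has two conventions for the agent's value:
$$
J_t=\mathbb E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,\mathcal F_t\Big]\qquad\text{or}\qquad J_t=V^{\pi_t}_M(s_t).\tag{1}
$$
Our results hold for each. Step $t$ is a *mistake* if $J_t<V^*_M(s_t)-\epsilon$. The *sample complexity* is the number of mistakes along the infinite trajectory (Kakade 2003). An algorithm is PAC-MDP if this number is polynomially bounded with high probability.

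Table 1 lists the closest results. LRMax inherits its guarantee from the analysis of RMax (Brafman and Tennenholtz 2002) by Strehl, Li and Littman (2009). Given an upper bound $U$ on $Q^*_M$, that guarantee depends on the number $N_\epsilon$ of pairs with $U(s,a)\ge V^*_M(s)-\epsilon$. Note that $N_0\le N_\epsilon\le SA$.

| Algorithm | Mistakes, up to logarithms | Restriction |
|---|---|---|
| LRMax (Lecarpentier et al. 2021) | $SN_\epsilon H^6/\epsilon^3$ | |
| MoRmax (Szita and Szepesvári 2010) | $SAH^6/\epsilon^2$ | |
| UCRL-$\gamma$ (Lattimore and Hutter 2012) | $S^2AH^3/\epsilon^2$ | |
| UCB-MultiStage (Zhang, Zhou and Ji 2021) | $SAH^{5.5}/\epsilon^2$ | |
| UCB-MultiStage-Advantage (same paper) | $SAH^3/\epsilon^2$ | $\epsilon\le(SA)^{-2}H^{-14}$ |
| **This paper** | $N_0H^3/\epsilon^2$ | none |

*Table 1: Sample complexity bounds. The range of $\epsilon$ in the fifth row is as reported by Ji and Li (2023). Lecarpentier et al. print $H^3$ in place of $H^6$; see Section 4.4.*

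Lattimore and Hutter (2012) prove a lower bound of order $SAH^3/\epsilon^2$ without transfer. For regret in discounted MDPs, the optimal rate is known after a burn-in period (He, Zhou and Gu 2021; Ji and Li 2023). The recent bounds of Zamir, Zurek and Chen (2026) still have an additive term proportional to $S^2A$ in the worst case. Zhang, Chen, Lee and Du (2024) remove the burn-in for episodic MDPs with a separate transition kernel at each step. Their argument uses the independence of the data across steps, which a discounted MDP does not offer.

On the side of transfer, Abel et al. (2018) obtain upper bounds by maximizing over earlier tasks, and Zhang and Lan (2025) carry the Lipschitz bound over to tree search. Golowich and Moitra (2022) study episodic Q-learning with predicted Q-values. They allow incorrect predictions and do not optimize the dependence on the horizon, so their results and ours are not comparable.

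Our proofs borrow several ideas:

- Doubling batches and a union bound over the order of updates come from Zhang, Chen, Lee and Du (2024).
- The leave-one-out argument adapts that of Agarwal, Kakade and Yang (2020).
- Monotone variance bonuses come from Zhang, Ji and Du (2021).
- Lee and Oh (2025) use a bonus of order $1/n$ with a quadratic correction of the value. The correction is a one-step form of the total variance argument of Azar, Munos and Kappen (2013).
- Selecting one of two copies at random appears in the analysis of Steinke and Zakynthinou (2020), and Blanc (2023) shows that subsampling protects against adaptive overfitting.

The new ingredients are Proposition 4 and its use in exploration.

## 3 Variance-Adjusted Continuity of Q-Functions

Lecarpentier et al. compare two tasks at a pair $x$ through
$$
D_x(M\|\bar M)=|R_x-\bar R_x|+\gamma\sum_{s'}V^*_{\bar M}(s')\,|T_x(s')-\bar T_x(s')| .
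$$
Part of this discrepancy can be charged to the variance of the next value, whose discounted sum along a trajectory is only $O(H^2)$.

**Definition 1.** For $\theta\ge0$, the *variance-adjusted dissimilarity* at $x$ is
$$
D^\theta_x(M\|\bar M)=\Big[\big|R_x-\bar R_x+\gamma(T_x-\bar T_x)V^*_{\bar M}\big|-\theta\operatorname{Var}_{s'\sim T_x}\big(\gamma V^*_{\bar M}(s')\big)\Big]_+ .
$$

**Proposition 1 (Local continuity).** *Let $0\le\theta\le1/(4H)$, and let $d^\theta$ be the unique solution of*
$$
d_x=D^\theta_x(M\|\bar M)+\gamma\sum_{s'}T_x(s')\max_{a'}d_{s'a'} .
$$
*Then, for every pair $x$,*
$$
|Q^*_M(x)-Q^*_{\bar M}(x)|\le\frac{d^\theta_x+2\theta H^2}{1-2\theta H}.\tag{2}
$$
*In particular, if $|R_x-\bar R_x|\le\epsilon_R$ and $\sum_{s'}(T_x(s')-\bar T_x(s'))^2/T_x(s')\le\chi^2$ at every pair, with $0/0=0$, then*
$$
\|Q^*_M-Q^*_{\bar M}\|_\infty\le2H\epsilon_R+3H^{3/2}\chi.\tag{3}
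$$

Proofs are given in the Appendix. Since $D^0_x\le D_x$ and the two tasks can be exchanged, the case $\theta=0$ implies Proposition 1 of Lecarpentier et al.

The gain can be polynomial in $H$. Take one action, two states with rewards $0$ and $1$, and transitions $T_x=(\frac12,\frac12)$ and $\bar T_x=(\frac{1-\chi}2,\frac{1+\chi}2)$. Their bound is at least $\gamma H^2\chi/2$, whereas (3) gives $3H^{3/2}\chi$. The bound of Lobel and Parr (2024) is also of order $H^2\chi$ here when $\chi\le1/H$. It is optimal when only uniform $L_1$ distances are known, and (3) uses different information.

Proposition 1 is an elementary consequence of the total variance argument. The harder question is how to exploit the resulting bound online.

## 4 Transfer at the Optimal Rate

We seek a method meeting strong forms of the three requirements of Lecarpentier et al.:

- **C1.** It is PAC-MDP at the minimax rate, for every $\epsilon$.
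- **C2.** Pairs ruled out by the transferred bound are never played.
- **C3.** A valid transferred bound never worsens the guarantee.

Section 4.1 describes the bounds that can be transferred, and Section 4.2 combines them with data. Section 4.3 gives the algorithm and its guarantees. Section 4.4 shows that the rate is optimal.

### 4.1 Transferable Upper Bounds

A function $U:\mathcal S\times\mathcal A\to[0,H]$ is *valid* if $U\ge Q^*_M$. Its *surviving pairs* are
$$
X(U)=\{(s,a):U(s,a)\ge V^*_M(s)\}.
$$

**Proposition 2.** *Let $\bar M$ be a source task with optimal policy $\bar\pi$. For each $x$, let $\Delta_x$ be at least the right-hand side of (2), or of (3) when it applies. Then $U(x)=\min\{H,Q^*_{\bar M}(x)+\Delta_x\}$ is valid, and every $(s,a)\in X(U)$ satisfies*
$$
V^*_{\bar M}(s)-Q^*_{\bar M}(s,a)\le\Delta_{sa}+\Delta_{s\bar\pi(s)} .
$$

Thus only actions that are nearly optimal in the source survive. With several sources, one takes the minimum of the bounds, which intersects the surviving sets.

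LRMax also tightens its bound as it learns about the current task. To allow this, we reserve part of the data. Fix an integer $L$ and let $n_\ell=2^{\ell-1}$.

- The successive samples of a pair $x$ are cut into *blocks* $\ell=1,\dots,L$. Later samples are discarded.
- Block $\ell$ consists of three consecutive batches of $n_\ell$ samples: two *planning batches* $B^0_{x,\ell},B^1_{x,\ell}$ and one *transfer batch* $B^2_{x,\ell}$.
- The *level* of a pair is its number of complete blocks.
- *Epoch* $0$ starts with the task, and epoch $k$ starts after the $k$-th level increase. Let $w_k$ be the pair whose level increased. The sequence $(w_1,w_2,\dots)$ is the *schedule*.

**Definition 2.** A *transfer rule* is a measurable map that returns a function $U_k:\mathcal S\times\mathcal A\to[0,H]$ from the data $Z$ of earlier tasks, the sequence $(w_1,\dots,w_k)$, and the transfer batches of the complete blocks. We require $U_{k+1}\le U_k$, which a running minimum enforces. The rule is *$\delta_U$-valid* if, with probability at least $1-\delta_U$, all the bounds it returns during the task are valid.

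The task $M$ is fixed, and $Z$ is independent of its samples and of the agent's new random bits. Examples of transfer rules are the constant $H$, the bound of Proposition 2, and the bound of Abel et al. (2018). The online bound $\hat U$ of LRMax is another, when its model of the current task is estimated from the transfer batches.

### 4.2 A Computable Optimistic Plan

Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Set
$$
\lambda=\frac{\epsilon}{40H^2},\qquad\iota=\ln(3SA),\qquad\kappa=L+\ln\frac{9S^2A^2L}{\delta},
$$
where $L$ is the smallest positive integer such that
$$
2^{L-1}\lambda^2H\ge72\,SA\,L\kappa\iota.\tag{4}
$$
Then $L=O\big(\ln(3SAH^2/\epsilon)+\ln\ln(3/\delta)\big)$ and $\kappa=O(L+\ln(1/\delta))$.

For a batch $B=((r_j,s'_j))_{j\le n}$ and $V:\mathcal S\to[0,H]$, let $y_j=r_j+\gamma V(s'_j)$, let $\bar y$ be their mean, and put
$$
\phi(B,V)=\bar y+\frac{2\lambda}{n}\sum_j(y_j-\bar y)^2 .
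$$
Suppose we are given a bound $U$ and one batch $B_x$ for each pair of positive level. The *plan* is the solution of
$$
Q(x)=\begin{cases}\min\Big\{U(x),\ \phi(B_x,V)+\dfrac{2\kappa}{\lambda|B_x|}\Big\}&\text{if }x\text{ has positive level},\\[2mm]U(x)&\text{otherwise},\end{cases}\qquad V(s)=\max_aQ(s,a).\tag{5}
$$

**Proposition 3.** *The right-hand side of (5) is a monotone $\gamma$-contraction of $[0,H]^{\mathcal S\times\mathcal A}$, so the plan $(Q,V)$ is unique. Let $\pi$ be greedy for the result of $\lceil H\ln(1/\lambda)\rceil$ iterations started from the constant $H$. Then, for every $s$ and $x=(s,\pi(s))$,*
$$
V(s)\le\min\{U(x),\,Q(x)+\lambda H\}.\tag{6}
$$

The difficulty is that $V$ depends on the batch $B_x$ on which it is evaluated. A confidence bound that is uniform over all $V$ costs a factor $S$. A leave-one-out argument avoids this cost for a fixed schedule, but the schedule depends on the data, and there are exponentially many schedules. A union bound over them is affordable only if the errors of the different batches satisfy a *joint* tail bound.

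Leave-one-out bounds do not imply a joint bound. For example, let $B_1,\dots,B_m$ be uniform bit strings, and predict each by the XOR of the others. Each prediction is rarely correct, but when one is correct, all are. The next result shows that choosing each batch at random between two copies restores a joint bound.

For a real function $f$ on a discrete cube and a uniform point $\omega$, define the upper quantile
$$
\mathsf q(f)=\max\{q:\Pr_\omega(f(\omega)\ge q)\ge e^{-\kappa}\}.
$$
By maximality, $\Pr_\omega(f(\omega)>\mathsf q(f))<e^{-\kappa}$.

**Proposition 4 (Resampling inequality).** *Let $\kappa\ge1$. Let $B^b_i$, for $1\le i\le m$ and $b\in\{0,1\}$, be independent, where $B^b_i$ has law $\nu_i$. Let $h_1,\dots,h_m$ be bounded, measurable, nonnegative functions of $m$ arguments such that*
$$
\int e^{h_i(\beta_1,\dots,\beta_m)}\,\nu_i(d\beta_i)\le e^\kappa\quad\text{for every }i\text{ and every }(\beta_j)_{j\ne i}.\tag{7}
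$$
*Write $B^\omega=(B_1^{\omega_1},\dots,B_m^{\omega_m})$ and $q_i=\mathsf q\big(\omega\mapsto h_i(B^\omega)\big)$. For every $z>0$, with probability at least $1-e^{-z}$,*
$$
\sum_{i=1}^mq_i\le6m\kappa+32\min\{\kappa,m\}\,z .
$$

There are at most $(SA)^m$ schedules of length $m$. Taking $z$ of order $m\ln(SA)$ covers all of them, while the *average* of the $q_i$ stays polylogarithmic.

### 4.3 Resampled Lipschitz Value Iteration

The algorithm, which we call ReLVI, reselects the batch of *every* pair each time it plans.

> **Algorithm 1: ReLVI**
>
> For each new task, set all levels to $0$. For $k=0,1,2,\dots$:
>
> 1. Obtain $U_k$ from the transfer rule.
> 2. Draw a fresh uniform bit $\omega^k_x$ for every pair $x$. If $x$ has level $\ell\ge1$, set $B_x=B^{\omega^k_x}_{x,\ell}$.
> 3. Compute the policy of Proposition 3 from $U_k$ and these batches, breaking ties in a fixed order.
> 4. Follow this policy and record the samples until some level increases.
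>
> When the task ends, add its data to $Z$.

**Proposition 5 (Sample complexity).** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and fix either convention in (1). Run ReLVI on any task $M$ with a $\delta_U$-valid transfer rule. With probability at least $1-\delta-\delta_U$, both of the following hold.*

1. *Every pair played in epoch $k$ belongs to $X(U_k)$. Hence the number $N$ of distinct pairs ever played is at most $|X(U_0)|$.*
2. *We have*
$$
\sum_{t\ge0}\Big[V^*_M(s_t)-J_t-\frac\epsilon2\Big]_+\le7\cdot10^4\,\frac{NH^3}{\epsilon}\,L\kappa\iota.\tag{8}
$$

*In particular, the number of mistakes is at most*
$$
1.4\cdot10^5\,\frac{NH^3}{\epsilon^2}\,L\kappa\iota=\tilde O\left(\frac{|\{(s,a):U_0(s,a)\ge V^*_M(s)\}|}{\epsilon^2(1-\gamma)^3}\right).
$$

The algorithm does not need to know $N$. Item 1 is Condition C2. Condition C3 holds because $N\le SA$: the guarantee is never worse than the bound $\tilde O(SAH^3/\epsilon^2)$ obtained with $U_k\equiv H$. That special case removes the restriction on $\epsilon$ in Table 1.

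Inequality (8) also gives a regret bound without burn-in. For any number of steps $\tau$ known in advance, take $\epsilon=\min\{H,\sqrt{SAH^3/\tau}\}$. Then
$$
\sum_{t<\tau}\big(V^*_M(s_t)-J_t\big)=\tilde O\big(\sqrt{SAH^3\tau}\big).
$$
When $\epsilon=H$, this follows from the trivial bound $H\tau$. Ji and Li (2023) obtain this rate for $\tau\ge SAH^{13}$.

**Proposition 6 (Computational complexity).** *Over $\tau$ steps, ReLVI calls the transfer rule at most $NL+1$ times and performs $\tilde O\big(\tau+NH(NS+SA)\big)$ other operations.*

### 4.4 Optimality of the Bound

The following lower bound completes Condition C1. Its construction follows that of Lattimore and Hutter (2012). We include a proof in order to cover transferred bounds, large $\epsilon$, and both conventions in (1).

**Proposition 7 (Lower bound).** *Let $S\ge3$, $2\le A_0\le A$, $H\ge8$ and $0<\epsilon\le H/1280$. Put $N=(S-2)A_0+2$. There are a finite family of tasks and a function $U$ such that, in each task, $U$ is valid and $|X(U)|=N$, and the following holds. Under either convention, every algorithm, even one that knows the family and $U$, makes at least $cNH^3/\epsilon^2$ mistakes with probability at least $1/64$ on some task of the family. Here $c>0$ is an absolute constant.*

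Proposition 5 of Lecarpentier et al. is printed as $\tilde O(SN_\epsilon H^3/\epsilon^3)$. For rewards in $[0,1]$, the RMax analysis it quotes gives $H^6$. The printed form cannot hold for all $\epsilon$: at $\epsilon=H/1280$ it is polylogarithmic in $H$, while Proposition 7 gives $\Omega(NH)$. Up to logarithms, our bound gains a factor $S/\epsilon$ over the printed expression and a factor $SH^3/\epsilon$ over the corrected one.

## 5 Conclusion

We have sharpened the continuity of optimal Q-functions across tasks and determined, up to logarithmic factors, the minimax sample complexity of exploration with a transferred upper bound. Each surviving pair costs $\tilde O(H^3/\epsilon^2)$ mistakes, at every accuracy, and the other pairs are never played. Random reselection of batches is what lets a leave-one-out analysis survive adaptive exploration.

The optimality is in the worst case over tasks and bounds, not for each instance. The algorithm takes $\epsilon$ as an input. We have not optimized its constants or evaluated it experimentally. Whether the reselection is necessary, or only convenient for the proof, remains open.

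---

# Appendix

**Notation.** For $V:\mathcal S\to[0,H]$ and a sample $(r,s')$ of the pair $x$ in $M$, the variable $y=r+\gamma V(s')$ lies in $[0,H]$. We denote its mean by $\mu_x(V)=R_x+\gamma T_xV$ and its variance by $\sigma_x^2(V)$. We use throughout that $\lambda H\le1/40$.

## A Proof of Proposition 1

**Lemma 1.** *Let $V:\mathcal S\to[0,H]$, $q\in[0,H]$ and $\theta,b\ge0$. Put $\xi=\theta\sigma_x^2(V)+b$. If $q-\mu_x(V)\le\xi$, then*
$$
(1-2\theta H)\,\xi\le b+2\theta H+\theta\big(\gamma T_x(V^2)-q^2\big).
$$

*Proof.* We have $y^2\le1+2\gamma H+\gamma V(s')^2\le2H+\gamma V(s')^2$. Since $\xi\ge0$ and $0\le q+\mu_x(V)\le2H$, we also have $q^2-\mu_x(V)^2\le2H\xi$. Hence
$$
\sigma_x^2(V)\le2H+\gamma T_x(V^2)-q^2+2H\xi .
$$
Multiply by $\theta$, add $b$ and rearrange. ∎

*Proof of Proposition 1.* The equation for $d$ is defined by a monotone $\gamma$-contraction, so it has a unique solution. The statement involves only mean rewards, so we may take the rewards to be deterministic. Write $\bar Q=Q^*_{\bar M}$, $\bar V=V^*_{\bar M}$ and $c=1-2\theta H\ge\frac12$.

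Definition 1 gives $|\bar Q(x)-\mu_x(\bar V)|\le\theta\sigma_x^2(\bar V)+D_x^\theta$. By Lemma 1 with $q=\bar Q(x)$,
$$
c\,|\bar Q(x)-\mu_x(\bar V)|\le D^\theta_x+2\theta H+\theta\big(\gamma T_x(\bar V^2)-\bar Q(x)^2\big).\tag{9}
$$
The functions $\psi_\pm(v)=cv\pm\theta v^2$ are nondecreasing on $[0,H]$, because $4\theta H\le1$. Therefore $\psi_\pm(\bar V(s))=\max_a\psi_\pm(\bar Q(s,a))$.

Let $z^\pm=\pm\big(\psi_\pm(\bar Q)-cQ^*_M\big)$. By (9) and the Bellman equation of $M$,
$$
\begin{aligned}
z^\pm(x)&\le D^\theta_x+2\theta H\pm\gamma T_x\big(\psi_\pm(\bar V)-cV^*_M\big)\\
&\le D^\theta_x+2\theta H+\gamma\sum_{s'}T_x(s')\max_{a'}z^\pm(s',a').
\end{aligned}
$$
The last expression is a monotone contraction applied to $z^\pm$, and its fixed point is $d^\theta+2\theta H^2$. Iterating gives $z^\pm\le d^\theta+2\theta H^2$. Since $z^\pm\ge\pm c(\bar Q-Q^*_M)$, we obtain (2).

For (3), the Cauchy–Schwarz inequality gives $|\gamma(T_x-\bar T_x)\bar V|\le\chi\,\sigma_x(\bar V)$. For $\theta>0$ it follows that $d^\theta_x\le H\big(\epsilon_R+\chi^2/(4\theta)\big)$. If $0<\chi\le1/\sqrt{2H}$, take $\theta=\chi/\sqrt{8H}$, and (2) is at most $2H\epsilon_R+2\sqrt2H^{3/2}\chi$. If $\chi=0$, take $\theta=0$. If $\chi>1/\sqrt{2H}$, the right-hand side of (3) exceeds $H$. ∎

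## B Proof of Proposition 2

Validity follows from Proposition 1. If $(s,a)\in X(U)$, then
$$
Q^*_{\bar M}(s,a)+\Delta_{sa}\ge V^*_M(s)\ge Q^*_M(s,\bar\pi(s))\ge V^*_{\bar M}(s)-\Delta_{s\bar\pi(s)} .\qquad∎
$$

## C Proof of Proposition 3

On $[0,H]^n$, the partial derivatives $\partial\phi/\partial y_j=\big(1+4\lambda(y_j-\bar y)\big)/n$ are nonnegative and sum to $1$. Hence $\phi(B,\cdot)$ is monotone and $\gamma$-Lipschitz in the maximum norm. The right-hand side of (5) inherits both properties and takes values in $[0,H]$.

Let $\tilde Q$ be the last iterate. Monotonicity gives $\tilde Q\ge Q$, and the form of (5) gives $\tilde Q\le U$. Since $\gamma^{H\ln(1/\lambda)}\le\lambda$, contraction gives $\tilde Q\le Q+\lambda H$. Finally, $V(s)\le\max_a\tilde Q(s,a)=\tilde Q(x)$, which proves (6). ∎

## D Proof of Proposition 4

The first lemma says that fixing a few random coordinates is unlikely to reduce the density of a set by much. It follows from Shearer's entropy argument (Chung et al. 1986).

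**Lemma 2.** *Let $\rho\ge1$, and let $\Omega\subseteq\{0,1\}^p$ have density at least $e^{-\rho}$. Let $K$ contain each coordinate independently with probability $\eta=1/(8\rho)$, and let $\zeta\in\{0,1\}^p$ be uniform and independent of $K$. With probability at least $1/2$, the density of $\Omega$ in the subcube $\{\omega:\omega_K=\zeta_K\}$ is at least $e^{-\rho}/2$.*

*Proof.* Let $\omega$ be uniform on $\Omega$. Let $P_K$ be the law of $\omega_K$, and let $u_K$ be the uniform law on $\{0,1\}^K$. Write $\operatorname{Ent}$ for Shannon entropy in nats. The chain rule, and the fact that conditioning reduces entropy, give
$$
\mathrm{KL}(P_K\|u_K)\le\sum_{j\in K}\big(\ln2-\operatorname{Ent}(\omega_j\mid\omega_1,\dots,\omega_{j-1})\big).
$$
The same sum over all $j$ equals $\ln(2^p/|\Omega|)\le\rho$. Thus $\mathbb E_K\mathrm{KL}(P_K\|u_K)\le\eta\rho=1/8$. By the inequalities of Pinsker and Jensen, $\mathbb E_K\mathrm{TV}(P_K,u_K)\le1/4$.

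The set on which $P_K<u_K/2$ has $u_K$-measure at most $2\,\mathrm{TV}(P_K,u_K)$. So $P_K(\zeta_K)\ge u_K(\zeta_K)/2$ with probability at least $1/2$. The density of $\Omega$ in the subcube equals its overall density times $P_K(\zeta_K)/u_K(\zeta_K)$. ∎

*Proof of Proposition 4.* Put $\rho=\min\{\kappa,m\}$ and $\eta=1/(8\rho)$. Draw $K\subseteq\{1,\dots,m\}$ and $\zeta\in\{0,1\}^m$ as in Lemma 2, independently of the variables $B_i^b$. For $i\in K$, define
$$
G_i=\ln\mathbb E_\omega\big[e^{h_i(B^\omega)}\,\big|\,\omega_i=1-\zeta_i,\ \ \omega_j=\zeta_j\text{ for all }j\in K\setminus\{i\}\big]\ \ge0 .
$$

**Upper bound on the $G_i$.** Fix $(K,\zeta)$, and call the variables $B_i^{1-\zeta_i}$, $i\in K$, *hidden*. The only hidden variable on which $G_i$ depends is $B_i^{1-\zeta_i}$. Given the variables that are not hidden, the $G_i$ are therefore independent. By (7), each $e^{G_i}$ has conditional mean at most $e^\kappa$. Hence
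$$
\mathbb E_B\exp\Big(\sum_{i\in K}(G_i-\kappa)\Big)\le1 .
$$
Average over $(K,\zeta)$, and move this average inside the exponential by Jensen's inequality. Markov's inequality then shows that, with probability at least $1-e^{-z}$ over $B$,
$$
\eta\sum_{i=1}^m\big(\mathbb E_{K,\zeta}[G_i\mid i\in K]-\kappa\big)\le z.\tag{10}
$$

**Lower bound on the $G_i$.** Fix $B$ and $i$. The set $\{\omega:h_i(B^\omega)\ge q_i\}$ has density at least $e^{-\kappa}$. Being nonempty, it also has density at least $2^{-m}$. Its density is thus at least $e^{-\rho}$. Choose a bit $b$ such that its slice at $\omega_i=b$ has density at least $e^{-\rho}$ in the cube of the other coordinates.

Condition on $i\in K$. With probability $1/2$ we have $\zeta_i=1-b$. Independently, with probability at least $1/2$, the conclusion of Lemma 2 holds for the slice and the set $K\setminus\{i\}$. When both occur,
$$
G_i\ge q_i-\rho-\ln2\ge q_i-2\kappa .
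$$
Since $G_i\ge0$ always, $\mathbb E_{K,\zeta}[G_i\mid i\in K]\ge(q_i-2\kappa)/4$.

Substituting in (10) gives $\sum_iq_i\le6m\kappa+4z/\eta=6m\kappa+32\rho z$. ∎

## E Proof of Proposition 5

For a batch $B$ of $n$ samples of $x$, define the *overshoot*
$$
\mathcal E_x(B,V)=\lambda n\big(\phi(B,V)-\mu_x(V)-4\lambda\sigma_x^2(V)\big).
$$
Lemma 3 controls it for a fixed $V$, and Lemma 4 for the value function of a plan. Lemma 5 will turn one-step errors into a bound over the whole trajectory.

**Lemma 3.** *Let $B$ consist of $n$ independent samples of $x$, and let $V,V':\mathcal S\to[0,H]$ be fixed. Then:*

1. $\Pr\big(\phi(B,V)+2\kappa/(\lambda n)<\mu_x(V)\big)\le e^{-\kappa}$.
2. $\mathbb E\exp\mathcal E_x(B,V)\le1$.
3. *For every value of $B$,* $|\mathcal E_x(B,V)-\mathcal E_x(B,V')|\le2\lambda n\|V-V'\|_\infty$.

*Proof.* Let $u_j=\lambda(y_j-\mu_x(V))$. These variables are independent and centered, and $|u_j|\le1/40$. Let $\bar u$ be their mean and $\hat v=\frac1n\sum_ju_j^2-\bar u^2\ge0$. Then $\lambda\big(\phi(B,V)-\mu_x(V)\big)=\bar u+2\hat v$.

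For item 1, the inequality $e^{-u-u^2}\le1-u$, valid for $|u|\le1/2$, gives $\mathbb E\exp\big(-\sum_j(u_j+u_j^2)\big)\le1$. So, with probability at least $1-e^{-\kappa}$,
$$
-\bar u\le\hat v+\bar u^2+\kappa/n .
$$
If $\bar u<0$, then $\bar u^2\le-\bar u/2$, and hence $\bar u+2\hat v+2\kappa/n\ge0$. If $\bar u\ge0$, the same conclusion is immediate.

For item 2, we have $e^{u+2u^2}\le1+u+4u^2$ for $|u|\le1/40$. Hence $\mathbb E\exp\sum_j(u_j+2u_j^2)\le\exp\big(4n\lambda^2\sigma_x^2(V)\big)$. It remains to note that $n(\bar u+2\hat v)\le\sum_j(u_j+2u_j^2)$.

For item 3, $\phi(B,\cdot)$ is $1$-Lipschitz by Appendix C. The derivative of $\mathbb Ey+4\lambda\operatorname{Var}y$ in a direction $\dot y$ is $\mathbb E\big[\dot y\,(1+8\lambda(y-\mathbb Ey))\big]$. The weight multiplying $\dot y$ is nonnegative and has mean $1$. So $\mu_x+4\lambda\sigma_x^2$ is also $1$-Lipschitz. ∎

**Lemma 4.** *In (5), fix $U$, the levels, and the batches of all pairs other than $x$. Let the batch $B$ of $x$ consist of $n\ge1$ independent samples, and let $V[B]$ be the value function of the plan. Then $\mathbb E\exp\mathcal E_x(B,V[B])\le8n$.*

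*Proof.* For $v\in[0,H]$, let $(Q^v,V^v)$ solve (5) with the equation at $x$ replaced by $Q^v(x)=v$. This solution is unique and does not depend on $B$. By contraction,
$$
\|Q^v-Q^{v'}\|_\infty\le\max\{|v-v'|,\ \gamma\|Q^v-Q^{v'}\|_\infty\},
$$
so $\|V^v-V^{v'}\|_\infty\le|v-v'|$. By uniqueness, $V[B]=V^v$ when $v$ is the Q-value of the plan at $x$.

Let $\Gamma$ be the set of multiples of $1/(\lambda n)$ in $[0,H]$. It has at most $1+n/40$ elements. Rounding $v$ down to $\Gamma$ and using Lemma 3(3), we get
$$
\exp\mathcal E_x(B,V[B])\le e^2\sum_{v\in\Gamma}\exp\mathcal E_x(B,V^v).
$$
By Lemma 3(2), the expectation is at most $e^2(1+n/40)\le8n$. ∎

**Lemma 5.** *Let $g_t\in[0,2H]$ be $\mathcal F_t$-measurable, and let $c_t\in[0,4H]$ be $\mathcal F_{t+1}$-measurable. Suppose that $g_t\le\mathbb E[c_t+\gamma g_{t+1}\mid\mathcal F_t]$ for all $t$. Then, with probability at least $1-\delta/4$,*
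$$
\sum_tg_t\le2H\sum_tc_t+16H^2\ln(8/\delta).
$$

*Proof.* Put $g'_t=g_t/(16H)\le1/8$ and $c'_t=c_t/(16H)\le1/4$. Since $e^{-2c'_t}\le1-\frac32c'_t$, we have
$$
(1-\gamma g'_{t+1})e^{-2c'_t}\le1-\gamma g'_{t+1}-c'_t .
$$
The conditional mean of the right-hand side is at most $1-g'_t$, and
$$
1-g'_t\le(1-\gamma g'_t)(1-g'_t/H)\le(1-\gamma g'_t)e^{-g'_t/H}.
$$
Thus $(1-\gamma g'_t)\exp\big(\sum_{u<t}(g'_u/H-2c'_u)\big)$ is a nonnegative supermartingale whose initial value is at most $1$. By Ville's maximal inequality, it stays below $4/\delta$ for all $t$ with probability at least $1-\delta/4$. Use $1-\gamma g'_t\ge1/2$, take logarithms and let $t\to\infty$. ∎

*Proof of Proposition 5.* Draw in advance an infinite sequence of independent samples for each pair, and let the $j$-th visit to the pair reveal its $j$-th sample. This does not change the law of the run, and it defines every batch whether or not the run completes it. The history $\mathcal F_t$ contains only $Z$ and the samples and bits revealed so far.

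Let $(Q_k,V_k)$ be the exact plan of epoch $k$, and let $k(t)$ be the epoch of step $t$.

**Step 1: optimism.** Apply Lemma 3(1) with $V=V^*_M$ to the $2SAL$ planning batches. Outside an event of probability $2SALe^{-\kappa}\le\delta/4$, each planning batch $B$ of each pair $x$ satisfies
$$
\phi(B,V^*_M)+\frac{2\kappa}{\lambda|B|}\ge Q^*_M(x).
$$
Suppose also that every $U_k$ is valid. Then the operator in (5) maps $Q^*_M$ to a function that is at least $Q^*_M$. By monotonicity, $Q_k\ge Q^*_M$ in every epoch. By (6), a pair $(s,a)$ played in epoch $k$ satisfies $U_k(s,a)\ge V_k(s)\ge V^*_M(s)$. This proves item 1.

**Step 2: a bound for all schedules.** Condition on $Z$ and on all transfer batches. The planning batches remain independent, with their original laws. Fix any sequence $w=(w_1,\dots,w_m)$ in which each pair occurs at most $L$ times. We do not condition on the run following $w$.

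Index $i$ designates block $\ell$ of the pair $w_i$, where $\ell$ is the number of occurrences of $w_i$ among $w_1,\dots,w_i$. Call $i$ *current at $k$* if $i\le k\le m$ and $w_i$ does not occur among $w_{i+1},\dots,w_k$.

For each $k\le m$, the sequence $w$ determines the levels and the bound $U_k$. Given one batch $\beta_i$ for each index, let $V_k[\beta]$ be the value function of the plan that uses $U_k$ and the batches of the indices current at $k$. Define
$$
h_i(\beta)=\max\Big\{0,\ \max_{k:\ i\text{ current at }k}\mathcal E_{w_i}\big(\beta_i,V_k[\beta]\big)\Big\}.
$$
By Lemma 4, the integral of $e^{h_i}$ over $\beta_i$ is at most $1+8mn_L\le9SAL\,2^L\le e^\kappa$. So Proposition 4 applies to the two planning batches of these $m$ blocks. Denote the resulting quantiles by $q_i(w)\ge0$.

Take $z=m\iota+\ln(4/\delta)$. There are at most $(SA)^m$ sequences of length $m$, so the failure probabilities sum to at most $\sum_{m\ge1}3^{-m}\delta/4\le\delta/4$. Moreover, $\min\{\kappa,m\}\,z\le m\kappa\iota+m\kappa$, and $\iota\ge1$. Hence, with probability at least $1-\delta/4$,
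$$
\sum_{i=1}^m\big(2\kappa+q_i(w)\big)\le72\,m\kappa\iota\qquad\text{for all }m\text{ and all }w\text{ of length }m.\tag{11}
$$

**Step 3: the bits actually drawn.** Fix $k\ge1$. Condition on $Z$, on all the samples, and on the bits of the epochs before $k$. These determine whether epoch $k$ occurs and, if it does, they determine $(w_1,\dots,w_k)$ and $U_k$. The bits $\omega^k$ remain uniform.

For a pair $x$ of positive level, the overshoot $\mathcal E_x(B_x,V_k)$ is now a fixed function $f_{k,x}$ of $\omega^k$. It exceeds $\mathsf q(f_{k,x})$ with probability less than $e^{-\kappa}$. There are at most $SAL$ values of $k$ and $SA$ pairs. Outside an event of probability $(SA)^2Le^{-\kappa}\le\delta/4$, no overshoot in any epoch exceeds its quantile.

Let $w$ now be the complete schedule of the run. Its length satisfies $m\le NL$. Let $i$ be the index of $x$ that is current at $k$. Identify the bits of the pairs of positive level with the bits of the indices current at $k$. Then $f_{k,x}(\omega)\le h_i(B^\omega)$ for all $\omega$. Adding unused coordinates does not change a quantile, so $\mathsf q(f_{k,x})\le q_i(w)$. Therefore, in every epoch and for every pair of positive level,
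$$
\mathcal E_x(B_x,V_k)\le q_i(w).\tag{12}
$$

**Step 4: the total one-step error.** With $V=V_{k(t)}$, define
$$
b_t=\big[V(s_t)-\mu_{x_t}(V)-4\lambda\sigma^2_{x_t}(V)-2\lambda H\big]_+\in[0,H].
$$
Let $I_t$ be the indicator that step $t$ ends an epoch, and put $c_t=2b_t+2HI_t\in[0,4H]$.

Assume (11) and (12). Suppose that $x_t$ has level $\ell\ge1$ and current index $i$. Then (5), (6) and (12) give
$$
b_t\le\Big[\frac{2\kappa+q_i(w)}{\lambda n_\ell}-\lambda H\Big]_+ .
$$
We sum according to the level of the pair played.

- At level $L$, we have $b_t=0$ by (4) and (11).
- At a level $1\le\ell<L$, a pair is played at most $3n_{\ell+1}=6n_\ell$ times. Index $i$ thus contributes at most $6(2\kappa+q_i(w))/\lambda$.
- At level $0$, each of the $N$ pairs is played at most three times.

Hence $\sum_tb_t\le3HN+432\,m\kappa\iota/\lambda$. Since $\sum_tI_t=m\le NL$ and $8H\le1/\lambda$, we obtain
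$$
\sum_tc_t\le865\,NL\kappa\iota/\lambda.\tag{13}
$$

**Step 5: from one-step errors to mistakes.** The drift inequality derived in this step does not assume any of the events above. Put
$$
W_k=V_k+\frac{4\lambda}{1-8\lambda H}V_k^2,\qquad\text{so that}\qquad V_k\le W_k\le2H .
$$
Let $k=k(t)$. Apply Lemma 1 with $V=V_k$, $q=V_k(s_t)$, $\theta=4\lambda$ and $b=b_t+2\lambda H$. Its hypothesis $q\le\mu_{x_t}(V_k)+\xi$ holds by the definition of $b_t$. Substituting the resulting bound on $\xi$ into that hypothesis gives
$$
W_k(s_t)\le R_{x_t}+\gamma T_{x_t}W_k+\frac{b_t+10\lambda H}{1-8\lambda H}\le R_{x_t}+\gamma T_{x_t}W_k+2b_t+(1-\gamma)\frac\epsilon2,\tag{14}
$$
where we used $20\lambda H=(1-\gamma)\epsilon/2$.

Let $J'_{t+1}=J_{t+1}$ under the first convention in (1), and $J'_{t+1}=V_M^{\pi_t}(s_{t+1})$ under the second. In both cases,
$$
J_t=R_{x_t}+\gamma\,\mathbb E[J'_{t+1}\mid\mathcal F_t],\qquad J'_{t+1}\ge0,\qquad J'_{t+1}=J_{t+1}\ \text{ if }I_t=0 .
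$$
Subtracting the first of these relations from (14) gives
$$
W_k(s_t)-J_t-\frac\epsilon2\le2b_t+\gamma\,\mathbb E\Big[W_k(s_{t+1})-J'_{t+1}-\frac\epsilon2\,\Big|\,\mathcal F_t\Big].
$$
Define $g_t=[W_{k(t)}(s_t)-J_t-\epsilon/2]_+\in[0,2H]$. The quantity inside the expectation is at most $g_{t+1}$ if $I_t=0$, and at most $2H$ otherwise. Thus $g_t\le\mathbb E[c_t+\gamma g_{t+1}\mid\mathcal F_t]$, and Lemma 5 applies.

**Conclusion.** The events of Steps 1 to 3, the event of Lemma 5, and the validity of the transferred bounds hold together with probability at least $1-\delta-\delta_U$. On their intersection, (13) and $\ln(8/\delta)\le\kappa$ give
$$
\sum_tg_t\le\frac{1730\,HNL\kappa\iota}{\lambda}+16H^2\kappa\le\frac{1731\,HNL\kappa\iota}{\lambda}\le7\cdot10^4\,\frac{NH^3}{\epsilon}\,L\kappa\iota .
$$
Since $W_k\ge V_k\ge V^*_M$, this proves (8). Each mistake contributes more than $\epsilon/2$ to the left-hand side of (8), which gives the bound on their number. ∎

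## F Proof of Proposition 6

For each batch, store the sum of the squared rewards and, for each next state, the number of samples and the sum of their rewards. These statistics take constant time to update and determine $\phi(B,V)$ in time $O(S)$. One iteration of (5) therefore costs $O(NS+SA)$. There are at most $NL+1$ epochs. Each uses one call to the transfer rule and $\lceil H\ln(1/\lambda)\rceil$ iterations. ∎

## G Proof of Proposition 7

**The tasks.** Put $S_0=S-2$ and $\alpha=160\epsilon/H\le1/8$. The states are $+$, $-$, and the *decision states* $1,\dots,S_0$. The initial state is $-$. A task is indexed by $o\in\{1,\dots,A_0\}^{S_0}$.

- In $+$ and $-$, every action stays in place with probability $\gamma$. Otherwise it moves to a uniformly chosen decision state.
- In decision state $i$, action $a$ moves to $+$ with probability $\frac12+\alpha\mathbf 1\{a=o_i\}$, and otherwise to $-$.
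- Action $1$ has reward $1$ in $+$ and reward $1/2$ in $-$. All other rewards are $0$.

By symmetry, $V^*$ does not depend on $o$. The Bellman equation gives $V^*(+)-V^*(-)=1/(2(1-\gamma^2))$. Since $\gamma\ge7/8$, every action $a\ne o_i$ satisfies
$$
V^*(i)-Q^*_o(i,a)=\frac{\gamma\alpha H}{2(1+\gamma)}\ge\frac{\alpha H}5=32\epsilon .
$$
Let $U=\max_oQ^*_o$. This bound is valid in every task. Its surviving pairs are $(+,1)$, $(-,1)$, and the pairs $(i,a)$ with $a\le A_0$. There are $N$ of them.

**Wrong actions remain likely.** Draw $o$ uniformly, and put $t_0=S_0A_0H/(32\alpha^2)\ge4H$. Fix a time $1\le u\le t_0$ and a decision state $i$. Let $\hat a$ be the action that the algorithm would take at time $u$ if $s_u=i$. It is a function of the algorithm's random seed and of the trajectory up to time $u-1$.

Fix the coordinates of $o$ other than $i$. Let $P_a$ be the law of the seed and this trajectory when $o_i=a$. Let $P_0$ be their law when no action at $i$ is favored. The divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+\alpha)$ is $-\frac12\ln(1-4\alpha^2)\le4\alpha^2$. At any time, the probability of being in state $i$ is at most $1/(S_0H)$. The chain rule therefore gives
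$$
\sum_{a=1}^{A_0}\mathrm{KL}(P_0\|P_a)\le\frac{4\alpha^2u}{S_0H}\le\frac{A_0}8 .
$$
By the inequalities of Pinsker and Jensen, $\Pr(\hat a=o_i)\le1/A_0+1/4\le3/4$.

Also, $\Pr(s_{u-1}\notin\{+,-\})\le1/H\le1/8$. So, with probability at least $1/8$, we have both $\hat a\ne o_i$ and $s_{u-1}\in\{+,-\}$. Given this, $s_u=i$ with probability $1/(S_0H)$. Let $C_u$ be the event that a wrong action is played in a decision state at time $u$. Summing over $i$ gives $\Pr(C_u)\ge1/(8H)$.

**Counting mistakes.** For $t\le t_0/2$, let
$$
Y_t=\sum_{j\ge1}\gamma^j\Pr(C_{t+j}\mid\mathcal F_t,o).
$$
Each of these conditional probabilities is at most $1/H$, so $Y_t\le1$. Since $t+\lceil H\rceil\le t_0$,
$$
\mathbb EY_t\ge\frac{\gamma(1-\gamma^{\lceil H\rceil})}8\ge\frac{7(1-1/e)}{64}\ge\frac1{16}.
$$
Hence $\Pr(Y_t>1/32)\ge1/32$.

Under the first convention in (1), telescoping the Bellman equation gives
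$$
V^*(s_t)-J_t=\mathbb E\Big[\sum_{j\ge0}\gamma^j\big(V^*(s_{t+j})-Q^*_o(x_{t+j})\big)\,\Big|\,\mathcal F_t,o\Big]\ge32\epsilon\,Y_t .
$$
So step $t$ is a mistake with probability at least $1/32$, for every algorithm. Applying this to the modified algorithm that follows $\pi_t$ forever from time $t$ gives the same conclusion under the second convention.

The fraction of mistakes among the steps $0\le t\le t_0/2$ thus has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64$. This holds on average over $o$, and so for some $o$. In that event the number of mistakes is at least $t_0/128$. Since $S_0A_0\ge N/2$ and $\alpha=160\epsilon/H$, this is at least $cNH^3/\epsilon^2$ for an absolute constant $c>0$. ∎
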